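# Convergence of the QR algorithm with Wilkinson's shift for normal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend Wilkinson's global convergence theorem from Hermitian to normal matrices, in exact arithmetic. On an unreduced normal Hessenberg matrix, the QR iteration with the unmodified Wilkinson shift drives some subdiagonal entry to zero, unless the matrix belongs to an explicit family of fixed points. If no three eigenvalues form an equilateral triangle and no four lie on a circle, then the last subdiagonal entry tends to zero for every such matrix with that spectrum. The spectra for which this conclusion fails have real codimension exactly two. A mixed shift, given in closed form, converges on all unreduced normal Hessenberg matrices, with an absolute linear rate and ultimately cubically. The results for generic spectra and for the mixed shift persist under sufficiently small nonnormal perturbations, and hence under deflation with a sufficiently small tolerance.

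*AMS classification:* 65F15; 15A18

*Keywords:* QR algorithm; Wilkinson shift; Normal matrices; Global convergence

## 1. Introduction

Let $H$ be a complex upper Hessenberg matrix of order $n\ge3$, with diagonal entries $\alpha_1,\dots,\alpha_n$ and positive subdiagonal entries $\beta_1,\dots,\beta_{n-1}$. Every matrix called $H$ below has this form, to which any unreduced Hessenberg matrix is brought by a diagonal unitary similarity. We write its last two rows as

$$
\begin{bmatrix}0&\cdots&0&\beta_{n-2}&\alpha_{n-1}&h\\ 0&\cdots&0&0&\beta_{n-1}&\alpha_n\end{bmatrix},
\qquad\text{and put}\qquad \Psi:=\beta_{n-2}\beta_{n-1}^2 .
$$

The QR transform $\hat H$ with shift $\lambda\in\mathbb C$ is defined by

$$
H-\lambda I=QR,\qquad \hat H=RQ+\lambda I=Q^*HQ, \tag{1.1}
$$

where $Q$ is unitary and $R$ is upper triangular with diagonal entries $\rho_j\ge0$. Its subdiagonal entries are $\hat\beta_j=\beta_j\rho_{j+1}/\rho_j$. Repeating the step gives the iterates $H^{(1)}=H,H^{(2)},\dots$. If a shift is an eigenvalue, then $\rho_n=\hat\beta_{n-1}=0$ and the iteration stops. We count this as $\beta_{n-1}^{(k)}\to0$ and exclude it from the estimates, which it would make trivial.

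Call a finite set *balanced* if it lies on a circle $|z-c|=r>0$ and carries nonnegative weights $m(z)$, with sum one, such that

$$
\sum m(z)(z-c)=\sum m(z)(z-c)^2=0. \tag{1.2}
$$

A balanced set is either the vertex set of an equilateral triangle or consists of at least four concyclic points. Three shift strategies occur in this paper. For normal $H$ their properties are as follows; those under (2) and (3) are proved below.

**(1) Rayleigh shift (R-shift)** [10]. Here $\lambda=\alpha_n$.

- $\beta_{n-1}^{(k)}$ is nonincreasing, and the rate is cubic if its limit is zero.
- The limit can be positive, even for Hermitian $H$.

**(2) Wilkinson shift (W-shift)** [13]. Here $\lambda$ is an eigenvalue of the trailing $2\times2$ block nearest to $\alpha_n$, with ties broken arbitrarily.

- $\Psi^{(k)}$ is nonincreasing.
- Some subdiagonal entry tends to zero, unless $H$ is a fixed point of an explicit kind (Theorem 3.1).
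- If the spectrum has no balanced subset, then $\beta_{n-1}^{(k)}\to0$, with a linear rate depending only on the spectrum (Theorem 3.2).
- The spectra that allow $\beta_{n-1}^{(k)}\not\to0$ have real codimension two (Theorem 3.3).

**(3) Mixed shift.** Fix $0<\theta\le0.98$ and use

$$
\begin{cases}
\text{the R-shift}&\text{if }\beta_{n-1}\le\theta\beta_{n-2},\\
\text{the E-shift}&\text{if }\beta_{n-1}>\max\{0.98\,\beta_{n-2},\ 5|h|,\ |\alpha_{n-1}-\alpha_n|\},\\
\text{the W-shift}&\text{otherwise.}
\end{cases} \tag{1.3}
$$

The exceptional shift (E-shift) is $\lambda=\alpha_n+\omega\beta_{n-1}/3$, where $|\omega|=1$, $h=|h|\omega^2$ and $\operatorname{Re}\big(\bar\omega(\alpha_{n-1}-\alpha_n)\big)\le0$.

- $\Psi^{(k+1)}\le\Psi^{(k)}/1.02$, whatever the order and the spectrum.
- $\beta_{n-1}^{(k)}\to0$, ultimately at a cubic rate (Theorem 3.4).

Wilkinson [13] proved that his shift converges on every symmetric tridiagonal matrix. Linear rates are due to Dekker and Traub [4] and to Hoffmann and Parlett [6], who used the quantity $\Psi$. Wang [11] gave a proof from the three-term recurrence. Following Jiang and Zhang [8], he also obtained a cubic rate by mixing the R- and W-shifts, and (1.3) reduces to his rule on Hermitian matrices. Unitary matrices were treated by Eberlein and Huang [5] and by Wang and Gragg [12].

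Less is known for general normal matrices. Parlett [10] analysed the R-shift. Batterson studied order three [2], and proved convergence of the Francis double shift for almost every real normal matrix [3]. Shifts for normal matrices are also considered in [5] and [7], with which we have not been able to make a detailed comparison. The first uniform bound for all normal matrices is due to Banks, Garza-Vargas and Srivastava [1]. Their strategy was designed for the purpose and searches among trial steps, up to 792 of degree two or 54 of degree four per iteration. With higher degrees it covers any bounded eigenvector condition number, which we do not attempt.

Our main concern is the W-shift itself, the standard single shift for complex matrices. We know of no earlier description of its global behaviour on normal matrices of arbitrary order. The starting point is that the residual estimate of [6] still forces $\Psi$ to decrease once it is combined with the equality of the norms of row and column $n-1$. The cases of near equality then lead to balanced sets. Since deflation destroys normality, we finally pass to nearly normal matrices and to the computation of all eigenvalues (Theorem 3.5). Exact arithmetic is assumed throughout.

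## 2. Basic relations

### 2.1. Spectral weights

Let $H$ be diagonalizable, with spectrum $\Lambda$. Since $H$ is unreduced, its eigenvalues are distinct and each eigenvector has a nonzero last component. For functions on $\Lambda$ define

$$
\langle f,g\rangle:=e_n^*f(H)g(H)^*e_n,\qquad \|f\|:=\|e_n^*f(H)\|.
$$

The identity function is denoted by $z$. If $H$ is normal, then

$$
\langle f,g\rangle=\mathbb E\,f\bar g,\qquad \mathbb E f:=\sum_{\zeta\in\Lambda}\mu(\zeta)f(\zeta),
$$

where the *weight* $\mu(\zeta)>0$ is the squared modulus of the last component of a unit eigenvector for $\zeta$. Conversely, positive weights with sum one on $n$ distinct points determine a unique normal $H$, by orthonormalization of $1,z,\dots,z^{n-1}$.

For nonnormal $H$ we use a comparison from [1]. Let $X$ be an eigenvector matrix and $K:=\|X\|\,\|X^{-1}\|$. Let $H^\circ$ be the normal matrix with spectrum $\Lambda$ and weights $|x_{nj}|^2/\|e_n^*X\|^2$, and mark its quantities with $\circ$. Since $\|X^{-1}\|^{-1}\le\|e_n^*X\|\le\|X\|$,

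$$
K^{-1}\|f\|^\circ\le\|f\|\le K\|f\|^\circ. \tag{2.1}
$$

The same $K$ serves for all iterates. For normal $H$ we take $K=1$ and $H^\circ=H$.

### 2.2. Characteristic relations in $H$

The characteristic polynomial $\chi_j$ of the trailing $j\times j$ block satisfies

$$
e_n^*\chi_j(H)=\beta_{n-1}\cdots\beta_{n-j}\,e_{n-j}^*,\qquad 1\le j<n. \tag{2.2}
$$

Thus $1,\chi_1,\chi_2,\dots$ are orthogonal, and $\chi_j$ has the least norm among monic polynomials of degree $j$. Abbreviate $\beta:=\beta_{n-1}$ and set

$$
w:=\frac{z-\alpha_n}{\beta},\qquad \kappa:=\frac{\alpha_{n-1}-\alpha_n}{\beta},\qquad \tau:=\frac h\beta,\qquad t:=|\tau|,\qquad P:=\frac{\beta_{n-2}}{\beta}.
$$

Then $\Psi=P\beta^3$. With $p:=\chi_2/\beta^2$ we have the orthogonal decomposition

$$
w^2=\tau+\kappa w+p,\qquad \|1\|=\|w\|=1,\qquad \|p\|=P. \tag{2.3}
$$

For normal $H$, the functions $\bar w$ and $|w|^2$ can be decomposed with the same coefficients.

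**Lemma 2.1.** *Let $H$ be normal. Then $u:=\bar w-\bar\tau w$ and $d:=|w|^2-1-\bar\kappa w$ are orthogonal to $1$ and $w$, and*

(a) $\|u\|^2=1-t^2$ *and* $\|d\|^2=D:=P^2+t^2-1$; *in particular $t\le1$ and $D\ge0$;*

(b) $(1-t)|\kappa|^2\le2D$;

(c) $\mathbb E(|w|^2-1)^2=D+|\kappa|^2$.

**Proof.** By (2.3),

$$
\mathbb Ew=0,\quad \mathbb E|w|^2=1,\quad \mathbb Ew^2=\tau,\quad \mathbb E\,w|w|^2=\kappa,\quad \mathbb E|w|^4=t^2+|\kappa|^2+P^2. \tag{2.4}
$$

These give the orthogonality, (a) and (c). Since $\operatorname{Im}d=-\operatorname{Im}(\bar\kappa w)$,

$$
D\ge\mathbb E\big(\operatorname{Im}\bar\kappa w\big)^2=\tfrac12\big(|\kappa|^2-\operatorname{Re}\bar\kappa^2\tau\big)\ge\tfrac12(1-t)|\kappa|^2. \qquad\square
$$

In matrix terms, $D\ge0$ says that $\beta_{n-2}^2+|h|^2\ge\beta_{n-1}^2$. This is the comparison of row and column $n-1$ mentioned above.

### 2.3. Estimates for one step

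From $e_n^*Q^*=\rho_ne_n^*(H-\lambda I)^{-1}$ we obtain

$$
\|e_n^*f(\hat H)\|=\rho_n\,\|f/(z-\lambda)\|. \tag{2.5}
$$

Taking $f=1$, $f=z-\lambda$ and $f=(z-\lambda)(z-\alpha_n)$ in turn gives

$$
\rho_n^{-1}=\|(z-\lambda)^{-1}\|,\qquad \hat\beta^2+|\hat\alpha_n-\lambda|^2=\rho_n^2,\qquad \hat\beta_{n-2}\hat\beta\le\rho_n\beta; \tag{2.6}
$$

compare [11, (2.7)]. Put $s:=(\lambda-\alpha_n)/\beta$ and $\rho:=\rho_n/\beta$. For every shift, (2.6) yields

$$
\hat\Psi\le(\rho^2/P)\,\Psi. \tag{2.7}
$$

Now let $H$ be normal. Then (2.5) says that

$$
\hat\mu(\zeta)=\rho_n^2\,|\zeta-\lambda|^{-2}\mu(\zeta). \tag{2.8}
$$

Since $\|(w-s)^{-1}\|=1/\rho$, the Cauchy–Schwarz inequality gives, for every function $\ell$,

$$
\rho\,|\mathbb E\ell|\le\|(w-s)\ell\|. \tag{2.9}
$$

The choice $\ell=1$ shows that $\rho^2\le1+|s|^2$. Hence

$$
\hat\beta^3\le\rho^3\beta^3\le\sqrt2\,(\rho^2/P)\,\Psi\qquad\text{if }|s|\le1. \tag{2.10}
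$$

### 2.4. Properties related to convergence

The first lemma gives the asymptotic rates, and the second describes the balanced sets.

**Lemma 2.2.** *Let $H$ be diagonalizable, let $\delta$ be the least distance between its eigenvalues, and let $\zeta$ be an eigenvalue nearest to $\alpha_n$. Then:*

(a) *$|\zeta-\alpha_n|\le K\beta$, and $|\zeta-\alpha_n|\le4\beta^2/\delta$ if $H$ is normal;*

(b) *$\hat\beta\le8K^3\beta\,|\lambda-\zeta|/\delta$ if $\beta\le\delta/(4K)$ and $|\lambda-\zeta|\le\delta/2$.*

**Proof.** By (2.1), $|\zeta-\alpha_n|\le\|z-\alpha_n\|^\circ\le K\beta$, so $\|z-\zeta\|^\circ\le2K\beta$. In the normal case,

$$|\alpha_n-\zeta|=|\mathbb E(z-\zeta)|\le\mathbb E|z-\zeta|^2/\delta\le4\beta^2/\delta.$$

In (b), every other eigenvalue is at distance at least $\delta/2$ from both $\alpha_n$ and $\lambda$. Thus $\mu^\circ(\zeta)\ge1-4K^2\beta^2/\delta^2\ge3/4$, and (2.1) and (2.6) give $\rho_n\le2K|\lambda-\zeta|$. By (2.5),

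$$\hat\beta\le\rho_n\|(z-\zeta)/(z-\lambda)\|\le4K^2\beta\rho_n/\delta.\qquad\square$$

**Lemma 2.3.** *A balanced set with centre $c$ contains the vertices of an equilateral triangle, or four points with $\sum_{i<j}(z_i-c)(z_j-c)=0$, or at least five points.*

**Proof.** Take the circle to be the unit circle, so that the weighted means of $z^{\pm1}$ and $z^{\pm2}$ vanish. One or two points cannot carry such weights.

Let $F$ be the monic polynomial whose zeros are the points of positive weight. The means of $z^{-1}F$ and $z^{-2}F$ are zero. If $F$ has degree three, these means are its coefficients of $z$ and $z^2$, so its zeros form an equilateral triangle. If $F$ has degree four, the second mean is its coefficient of $z^2$. $\square$

## 3. Convergence of the QR iteration

### 3.1. With the Wilkinson shift

Define

$$
G:=\frac{P}{1+t}+\frac tP .
$$

The following lemma is the estimate of Hoffmann and Parlett [6] when $H$ is Hermitian, in which case $t=1$.

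**Lemma 3.1.** *If $H$ is normal and $\lambda$ is its W-shift, then $|s|\le1$, $\rho^2\le P/G$ and $G\ge1$. Consequently*

$$
\hat\Psi\le\Psi/G,\qquad \hat\beta^3\le\sqrt2\,\Psi/G.
$$

**Proof.** Write $p=(w-s)(w-s')$. Then $|s|\le|s'|$ and $|ss'|=t$, so $|s|^2\le t\le|s'|^2$. In particular $|s|\le1$. Put

$$
N:=\frac1{1+|s|^2}+\frac{|s'|^2}{P^2},\qquad \ell:=N-\frac{\overline{s'}}{P^2}\,w. \tag{3.1}
$$

Then $\langle\ell,1\rangle=N$, and

$$
(w-s)\ell=\frac{w-s}{1+|s|^2}-\frac{\overline{s'}}{P^2}\,p
$$

has squared norm $N$ by (2.3). Thus (2.9) gives $\rho^2\le1/N$, while $PN\ge G$.

Since $P^2\ge1-t^2$ by Lemma 2.1, the bounds (A.1) and (A.3) of Appendix A give $G\ge1$. Now apply (2.7) and (2.10). $\square$

**Lemma 3.2.** *Consider a sequence of normal matrices $H$ of fixed order whose eigenvalues converge to distinct points. If $G\to1$, then $t\to0$, $\kappa\to0$ and $P\to1$. Moreover, along any subsequence on which the weights converge, $\alpha_n\to c$ and $\beta\to r>0$ for some $c$ and $r$, and the limit weights are carried by the circle $|z-c|=r$ and satisfy (1.2).*

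**Proof.** By (A.1) and (A.3), $t\to0$. By (A.2), $\limsup P\le1$. Lemma 2.1 now gives $P\to1$, $D\to0$, $\kappa\to0$ and

$$
\mathbb E(|w|^2-1)^2\to0. \tag{3.2}
$$

Suppose one weight $\mu(\zeta)$ tended to $1$ along the subsequence. From $\mathbb Ew=0$ and $\|w\|=1$ we get $\mu(\zeta)|w(\zeta)|\le(1-\mu(\zeta))^{1/2}$. Then $w(\zeta)\to0$, contrary to (3.2).

So the limit weights have some mean $c$ and a positive variance $r^2$, which are the limits of $\alpha_n$ and $\beta^2$. It remains to pass to the limit in (3.2), in $\mathbb Ew=0$ and in $\mathbb Ew^2=\tau$. $\square$

**Theorem 3.1.** *Let $H$ be normal, and let $\{H^{(k)}\}$ be its QR iterates with the W-shift. Exactly one of the following holds.*

(a) *$\beta_{n-1}^{(k)}\to0$. Unless the iteration stops, the shifts converge to an eigenvalue $\zeta$ and the rate is at least quadratic. It is at least cubic if $\zeta$ has a unique nearest neighbour in the spectrum.*

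(b) *$H=cI+rU$, where $r>0$ and $U$ is unitary with last two rows $e_{n-2}^*$ and $e_{n-1}^*$. Then $H^{(k)}=H$ for all $k$.*

(c) *There is a circle $|z-c|=r$ with no eigenvalue inside it, and the eigenvalues on it form a balanced set of $m$ points, $3\le m<n$. If $r'>r$ is the distance from $c$ to the nearest remaining eigenvalue, then*

$$
\lambda^{(k)}\to c,\qquad \beta_{n-1}^{(k)}\to r,\qquad \big(\beta_{n-m}^{(k)}\big)^{1/k}\to r/r'<1 .
$$

*In particular, some subdiagonal entry tends to zero unless $H$ has the form* (b).

**Proof.** The three cases clearly exclude one another. By Lemma 3.1, $\Psi^{(k)}$ decreases to a limit $r^3\ge0$.

*Suppose $r=0$.* Then $\beta^{(k)}\to0$ by Lemma 3.1. By (2.6),

$$|\hat\alpha_n-\alpha_n|\le\rho_n+|s|\beta\le(\sqrt2+1)\beta.$$

So the eigenvalue $\zeta$ of Lemma 2.2 is eventually independent of $k$, and $\lambda^{(k)}\to\zeta$. Since $|\lambda-\zeta|\le2\beta$, that lemma gives $\hat\beta=O(\beta^2)$.

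Next, $|s'|\ge|\kappa|/2$ and $|ss'|\le1$, so

$$
|\lambda-\zeta|\le\frac{4\beta^2}{\delta}+\frac{2\beta^2}{|\alpha_{n-1}-\alpha_n|}. \tag{3.3}
$$

By (2.4), $\alpha_{n-1}$ is the mean of $z$ for the weights $|w|^2\mu$. These give $\zeta$ a mass of at most $16\beta^2/\delta^2$. If $\zeta$ has a unique nearest neighbour $\zeta'$, then (2.8) shows that $\mu^{(k)}(z)/\mu^{(k)}(\zeta')\to0$ for $z\ne\zeta,\zeta'$. Hence $\alpha_{n-1}^{(k)}\to\zeta'$, and (3.3) with Lemma 2.2(b) gives $\hat\beta=O(\beta^3)$. This is (a).

*Suppose $r>0$.* Then $G^{(k)}\to1$ and Lemma 3.2 applies. Thus $\beta^{(k)}\to r$ and $s^{(k)}\to0$. From

$$\hat\beta^2\le\rho_n^2\le(1+|s|^2)\beta^2$$

and (2.6), we obtain $\rho_n^{(k)}\to r$ and $\alpha_n^{(k+1)}-\alpha_n^{(k)}\to0$.

By Lemmas 3.2 and 2.3, each limit point of $\alpha_n^{(k)}$ is the centre of a circle through three eigenvalues. There are finitely many such centres. A bounded sequence with finitely many limit points and increments tending to zero converges. Therefore $\alpha_n^{(k)}$ and $\lambda^{(k)}$ tend to a point $c$, and the eigenvalues on $|z-c|=r$ form a balanced set of $m\ge3$ points.

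By (2.8), for each eigenvalue $\zeta$,

$$
\mu^{(k+1)}(\zeta)/\mu^{(k)}(\zeta)\to r^2/|\zeta-c|^2,
$$

with limit $\infty$ if $\zeta=c$. The weights are positive and at most one, so no eigenvalue lies inside the circle, and

$$
\mu^{(k)}(\zeta)^{1/k}\to r^2/|\zeta-c|^2. \tag{3.4}
$$

If $m=n$, then $U=(H-cI)/r$ is unitary, and so $\beta_{n-2},\beta_{n-1}\le r$. But $\Psi^{(1)}\ge r^3$, so both are equal to $r$. This determines the last two rows of $U$. The W-shift is then $c$, and (1.1) holds with $Q=U$ and $R=rI$. This is (b).

If $m<n$, let $\Delta_j$ be the Gram determinant of $1,z,\dots,z^{j-1}$. By (2.2) and the Cauchy–Binet formula,

$$
\beta_{n-m}^2=\frac{\Delta_{m+1}\Delta_{m-1}}{\Delta_m^2},\qquad
\Delta_j=\sum_{S\subset\Lambda,\ |S|=j}|V(S)|^2\prod_{\zeta\in S}\mu(\zeta),
$$

where $V(S)\ne0$ is the Vandermonde determinant of $S$. By (3.4), the $k$th roots of $\Delta^{(k)}_{m-1}$, $\Delta^{(k)}_m$ and $\Delta^{(k)}_{m+1}$ tend to $1$, $1$ and $(r/r')^2$. This is (c). $\square$

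**Theorem 3.2.** *Let $\Lambda$ be a set of $n$ points with no balanced subset. This holds, in particular, if no three of the points form an equilateral triangle and no four lie on a circle. Then there is $g=g(\Lambda)>1$ such that, for every normal $H$ with spectrum $\Lambda$, the W-shift gives*

$$
\Psi^{(k+1)}\le\Psi^{(k)}/g,\qquad \big(\beta_{n-1}^{(k+1)}\big)^3\le\sqrt2\,g^{-k}\|H\|^3\qquad(k\ge1).
$$

**Proof.** We show a little more, for use in Section 3.3. There are $g>1$ and $\varepsilon_1>0$ such that $G\ge g$ for every normal $H$, of any order from $3$ to $n$, whose eigenvalues lie within $\varepsilon_1$ of distinct points of $\Lambda$.

Otherwise there would be a sequence of such matrices, of fixed order, with $G\to1$ and with eigenvalues tending to distinct points of $\Lambda$. Lemma 3.2 would then produce a balanced subset of $\Lambda$. The theorem now follows from Lemma 3.1. $\square$

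**Remark 3.1.** Suppose every line through two eigenvalues makes an angle at most $\varphi<\pi/4$ with a fixed direction. From

$$
\tau\beta^2=\tfrac12\sum_{\zeta,\zeta'}\mu(\zeta)\mu(\zeta')(\zeta-\zeta')^2,\qquad
\beta^2=\tfrac12\sum_{\zeta,\zeta'}\mu(\zeta)\mu(\zeta')|\zeta-\zeta'|^2
$$

we get $t\ge\cos2\varphi$. Then (A.1) and (A.3) give an explicit $g$ that depends on $\varphi$ alone. For $\varphi=0$ it is the constant $\sqrt2$ of [6].

**Remark 3.2.** If $H$ is unitary, the orthonormality of its last two rows gives $\beta_{n-2}^2=1-t^2$. Hence, by the weighted inequality of the means,

$$
G=\frac{(1-t)\beta^{-1}+t\beta}{\beta_{n-2}}\ge\frac{\beta^{2t-1}}{\beta_{n-2}} .
$$

So $G\ge\Psi^{-1/4}$ if $t\le1/4$, while $G\ge4/\sqrt{15}$ otherwise, by (A.1) and (A.3). With $L:=\ln(1/\Psi)$, every step therefore satisfies $\hat L\ge L+\min\{L/4,\,0.03\}$.

Outside case (b) we have $L^{(1)}>0$, and $\beta_{n-1}\le\varepsilon<1$ is reached in

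$$O\big(1+\ln(1/\varepsilon)+\ln(1+1/L^{(1)})\big)$$

steps, with an absolute constant. This complements the convergence theorems of [5,12].

Case (c) does occur, and it does not require the whole spectrum to be symmetric.

**Theorem 3.3.** *Let $\mathcal B\subset\mathbb C^n$ be the set of spectra of normal matrices $H$ for which the W-shift gives $\beta_{n-1}^{(k)}\not\to0$. Then $\mathcal B$ lies in a semialgebraic set of real dimension $2n-2$, and it contains a manifold of that dimension. Specifically, for $n\ge4$, case* (c) *occurs for every spectrum consisting of the cube roots of unity and distinct points $\zeta_4,\dots,\zeta_n$ such that $|\zeta_4|\ge4$ and $|\zeta_j|>|\zeta_4|$ for $j>4$.*

**Proof.** Equilateral triangles depend on four real parameters out of six, and five concyclic points on eight out of ten. Four concyclic points depend on seven out of eight, and the equation in Lemma 2.3 removes at least one more. Theorem 3.2 thus gives the first assertion.

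The iteration is covariant under the maps $z\mapsto az+b$ with $a\ne0$. Hence the second assertion follows from the last one if $n\ge4$, and from case (b) for the cyclic permutation matrix if $n=3$.

To prove the last assertion we construct the shifts first. Put $\zeta:=\zeta_4$, $q:=|\zeta|^{-2}$ and $B:=1+\sum_{j\ge4}|\zeta_j|^2$. For small $\varepsilon>0$, let $\mathcal S$ be the set of complex sequences with $|S_k|\le B\varepsilon q^k$ for $k\ge1$. It is a compact convex subset of $\ell^1$. For $S\in\mathcal S$ define $\lambda_k:=S_k-S_{k+1}$ and

$$
m_k(z):=m(z)\,|z|^{-2k}\prod_{i\ge k}|1-\lambda_i/z|^2\qquad(z\in\Lambda),
$$

where $m=1/3$ at the cube roots of unity and $m=\varepsilon$ elsewhere.

Let $H_k$ be the normal matrix with weights proportional to $m_k$. Since $m_{k+1}(z)=m_k(z)/|z-\lambda_k|^2$, (2.8) shows that $H_{k+1}$ is the QR transform of $H_k$ with shift $\lambda_k$. We shall choose $S$ so that these shifts are eventually W-shifts.

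Write $\approx$ for equality up to $O(\varepsilon^2q^{2k})$, uniformly in $S$ and $k$. At the cube roots of unity, $m_k(z)\approx\frac13(1-S_k\bar z-\bar S_kz)$. Elsewhere $m_k(z)\approx\varepsilon|z|^{-2k}$. Consequently

$$
\begin{aligned}
a_k&:=\textstyle\sum m_k(z)\,z&&\approx-S_k+\varepsilon\textstyle\sum_{j\ge4}\zeta_j|\zeta_j|^{-2k},\\
b_k&:=\textstyle\sum m_k(z)\,z|z|^2&&\approx-S_k+\varepsilon\textstyle\sum_{j\ge4}\zeta_j|\zeta_j|^{2-2k},\\
c_k&:=\textstyle\sum m_k(z)\,z^2&&\approx-\bar S_k+\varepsilon\textstyle\sum_{j\ge4}\zeta_j^2|\zeta_j|^{-2k}.
\end{aligned}
$$

The Gram matrix of $1,z$ for $m_k$ is $I+O(\varepsilon q^k)$. Hence the last diagonal entry of $H_k$ is $\approx a_k$. Likewise, the characteristic polynomial $F_k$ of its trailing $2\times2$ block, being orthogonal to $1$ and $z$, satisfies $F_k(z)\approx z^2-b_kz-c_k$ coefficientwise. It follows that

$$
S_k-\overline{F_k(\lambda_k)}\approx\varepsilon\sum_{j\ge4}\bar\zeta_j^{\,2}|\zeta_j|^{-2k}. \tag{3.5}
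$$

The right side has modulus at most $(B-1)\varepsilon q^k$. For small $\varepsilon$, the left side therefore defines a continuous map of $\mathcal S$ into itself. By Schauder's theorem it has a fixed point, and for this $S$ we have $F_k(\lambda_k)=0$ for every $k$.

Let $\lambda_k'$ be the other zero of $F_k$. As $k\to\infty$, (3.5) gives $S_k=\varepsilon q^k(\bar\zeta^2+o(1))$. With $\alpha_n$ taken from $H_k$, we obtain

$$
\frac{\lambda_k-\alpha_n}{\varepsilon q^k}\to(2-q)\bar\zeta^2-\zeta,\qquad
\frac{\lambda'_k-\alpha_n}{\varepsilon q^k}\to(|\zeta|^2-1)\zeta-(1-q)\bar\zeta^2 .
$$

The first limit has modulus at most $2|\zeta|^2+|\zeta|$. The second has modulus at least $(|\zeta|^2-1)(|\zeta|-1)$, which is larger because $|\zeta|\ge4$.

So $\lambda_k$ is the W-shift of $H_k$ for all $k\ge k_0$, for some $k_0$. The weights tend to the uniform weights on the triangle, and $H=H_{k_0}$ is in case (c). $\square$

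**Remark 3.3.** Theorem 3.2 also covers almost every spectrum of a real normal matrix with a prescribed number of real eigenvalues, the iteration being carried out in complex arithmetic. If a configuration in Lemma 2.3 is not made of two conjugate pairs, one of its points can be moved independently of the others, and almost every position destroys the configuration. For two pairs at angles $\pm\varphi_1,\pm\varphi_2$ on their circle, the equation of that lemma is the nontrivial condition $\cos\varphi_1\cos\varphi_2=-\frac12$.

### 3.2. With the mixed shift

Near a balanced set the test function (3.1) gives little gain. For the E-shift we use one that also involves $\bar w$. Exceptional shifts serve the same purpose in [1,5,12]; here the shift is read off from the last two rows.

**Lemma 3.3.** *If $H$ is normal and $\lambda$ is chosen by (1.3), then $|s|\le1$ and $\rho^2\le P/1.02$.*

**Proof.** In an R-step, $s=0$, $\rho\le1$ and $P\ge1/0.98$.

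The E-shift is used when $P<1/0.98$, $t<1/5$ and $|\kappa|<1$. The first two conditions imply the third, because Lemma 2.1 then gives

$$
|\kappa|^2\le2D/(1-t)<0.21. \tag{3.6}
$$

In a W-step, therefore, $P\ge1/0.98$ or $t\ge1/5$. By (A.1)–(A.3), $G\ge1.02$, and Lemma 3.1 applies.

Consider an E-step. Replacing $w$ by $\bar\omega w$ turns $\tau,\kappa,s$ into $\bar\omega^2\tau,\bar\omega\kappa,\bar\omega s$, and changes none of the norms in (2.3) or Lemma 2.1. So we may assume that $s=1/3$, $\tau=t$ and $-1\le\operatorname{Re}\kappa\le0$.

Take $\ell:=1+\gamma(w+\bar w)$ with $\gamma$ real, so that $\mathbb E\ell=1$. By (2.3) and Lemma 2.1,

$$
(w-s)\ell=\big(\gamma(1+\tau)-s\big)+\big(1-\gamma s(1+\bar\tau)+2\gamma\operatorname{Re}\kappa\big)w+\gamma(p+d-su).
$$

The three terms are orthogonal. Thus (2.9) gives the following bound, which is valid for every normal $H$ and every shift:

$$
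\rho^2\le|\gamma(1+\tau)-s|^2+|1-\gamma s(1+\bar\tau)+2\gamma\operatorname{Re}\kappa|^2+\gamma^2\big(P+\sqrt D+|s|\big)^2. \tag{3.7}
$$

Choose $\gamma=1/(5(1+t))$. The first term is $(2/15)^2$ and the second is at most $(14/15)^2$. Hence

$$
\rho^2\le\frac89+\frac1{25}\left(\frac{P+\sqrt D+\frac13}{1+t}\right)^2\le\frac P{1.02}
$$

by (A.4). $\square$

**Theorem 3.4.** *Let $H$ be normal, and let $\{H^{(k)}\}$ be its QR iterates with the mixed shift (1.3). Then:*

(a) *$\Psi^{(k+1)}\le\Psi^{(k)}/1.02$ for every $k$;*

(b) *for $0<\varepsilon<1$, the bound $\beta_{n-1}\le\varepsilon\|H\|$ is reached within $152\ln(1/\varepsilon)+19$ steps;*

(c) *$\beta_{n-1}^{(k+1)}=O\big((\beta_{n-1}^{(k)})^3\big)$.*

**Proof.** Lemma 3.3, (2.7) and (2.10) give (a), together with $(\beta^{(k+1)})^3\le\sqrt2\cdot1.02^{-k}\|H\|^3$. This implies (b).

For (c), let $\beta$ be small. In an R-step, Lemma 2.2 gives $\hat\beta\le32\beta^3/\delta^2$. In any other step $P<1/\theta$. With $\zeta$ as in Lemma 2.2, we have $|w(\zeta)|\le4\beta/\delta$, and $|w|\ge\delta/(2\beta)$ at the other eigenvalues. By (2.4),

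$$
1+|\kappa|^2+\theta^{-2}\ge\mathbb E|w|^4\ge\frac{\delta^2}{4\beta^2}\Big(1-\frac{16\beta^2}{\delta^2}\Big).
$$

Hence $|\alpha_{n-1}-\alpha_n|=|\kappa|\beta\ge\delta/4$ once $\beta$ is small enough. Such a step is a W-step, and (3.3) with Lemma 2.2(b) gives $\hat\beta=O(\beta^3)$. $\square$

Part (c) is false for the pure W-shift, even on symmetric matrices [9].

### 3.3. With nearly normal matrices and deflation

In this subsection, $o(1)$ denotes a quantity that tends to zero as $K\to1$, uniformly in $n$, $H$ and $\theta$.

**Lemma 3.4.** *Let $H$ be diagonalizable, and let $G^\circ$ be the value of $G$ for $H^\circ$. Then:*

(a) *$\rho^2\le(1+o(1))\,P/\min\{G^\circ,2/\sqrt3\}$ for the W-shift;*

(b) *$\rho^2\le(1+o(1))\,P/1.02$ for the mixed shift.*

**Proof.** By (2.1),

$$|\langle f,g\rangle-\langle f,g\rangle^\circ|\le(K^2-1)\|f\|\,\|g\|.$$

The Cauchy–Schwarz inequality for the weights of $H^\circ$ then replaces (2.9) by

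$$
\rho\,\big(|\langle\ell,1\rangle|-(K^2-1)\|\ell\|\big)\le K^2\|(w-s)\ell\|. \tag{3.8}
$$

Call $H$ *moderate* if $t,|\kappa|,P\le3$. The two Gram matrices of $1,w,w^2$ then differ by $o(1)$, and $w^\circ=(1+o(1))w+o(1)$. For both matrices,

$$\tau=\langle w^2,1\rangle,\qquad \kappa=\langle w^2,w\rangle,\qquad P^2=\|w^2\|^2-t^2-|\kappa|^2.$$

Hence, for moderate $H$,

$$
(\tau^\circ,\kappa^\circ,P^\circ)=(\tau,\kappa,P)+o(1),\qquad P^2+t^2\ge1-o(1). \tag{3.9}
$$

(a) Take $N$ and $\ell$ from (3.1). The relations $\langle\ell,1\rangle=\|(w-s)\ell\|^2=N$ and $PN\ge G$ did not use normality. Also $\|\ell\|\le N+|s'|/P^2$. There are three cases.

- If $|s'|^2\ge\frac12$, then $\|\ell\|\le3N$ and $PN\ge2|s'|(1+|s'|^2)^{-1/2}\ge2/\sqrt3$.
- If $|s'|^2<\frac12$ and $P\ge3$, then $N\ge\frac23$, so $\|\ell\|\le2N$ and $PN\ge2$.
- Otherwise $H$ is moderate and $t<\frac12$. By (3.9), $P\ge\frac12$ for $K$ near $1$. Hence $\|\ell\|\le7N$ and $PN\ge G=G^\circ+o(1)$.

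In each case (3.8) gives $\rho^2\le(1+o(1))/N$, and (a) follows.

(b) In an R-step, use (3.8) with $\ell=1$.

In a W-step, only the third case above needs attention. If $P<1/0.98$ and $t<1/5$, then (3.9) and Lemma 2.1(b) for $H^\circ$ give $|\kappa|^2\le0.21+o(1)$, and the E-shift would have been chosen. So $P\ge1/0.98$ or $t\ge1/5$. Then $G^\circ\ge1.02-o(1)$ by (3.9) and (A.1)–(A.3).

In an E-step, $H$ is moderate. Apply the same shift $\lambda$ to $H^\circ$. Then $s^\circ=s+o(1)$ and $\rho\le(1+o(1))\rho^\circ$. After rotation by $\bar\omega$, the data $(\tau^\circ,\kappa^\circ,P^\circ,s^\circ)$ lie within $o(1)$ of the compact set

$$
\tau=t\in[0,\tfrac15],\quad |\kappa|\le1,\quad \operatorname{Re}\kappa\le0,\quad \sqrt{1-t^2}\le P\le1/0.98,\quad s=\tfrac13 .
$$

The right side of (3.7), with $\gamma=1/(5(1+t))$, is continuous in these data and is at most $P/1.02$ on this set. Applying (3.7) to $H^\circ$ proves (b). $\square$

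By *deflation with tolerance $\varepsilon$* we mean the usual procedure. When the last subdiagonal entry of the active block is at most $\varepsilon$, it is set to zero, and the iteration continues on the leading block of order one less. A block of order two is solved directly. The numbers obtained are the eigenvalues of a matrix within $n\varepsilon$ of $H$.

**Theorem 3.5.** (a) *There is an absolute constant $K_0>1$ with the following property. If $H$ has an eigenvector matrix of condition number at most $K_0$, then the mixed shift gives $\Psi^{(k+1)}\le\Psi^{(k)}/1.01$ and $\beta_{n-1}^{(k)}\to0$.*

(b) *Let $\Lambda$ be a set of $n$ points. Use the mixed shift or, if $\Lambda$ has no balanced subset, the W-shift. There are $\varepsilon_0>0$ and $C$, depending only on $\Lambda$, such that for every $H$ within $\varepsilon_0$ of a normal matrix with spectrum $\Lambda$:*

- *the iteration without deflation gives $\beta_{n-1}^{(k)}\to0$;*
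- *with deflation at any tolerance $0<\varepsilon\le\varepsilon_0$, all eigenvalues are obtained within $n\big(C+3\ln\ln(1/\varepsilon)\big)$ steps.*

**Proof.** Whenever $\rho^2\le P$, (2.6) gives

$$
\hat\beta^4\le\beta^2\beta_{n-2}^2\le\|H\|\,\Psi. \tag{3.10}
$$

So (a) follows from Lemma 3.4(b) and (2.7).

In (b), let $A$ be the normal matrix. Every active block represents, in an orthonormal basis, the restriction of some $A+E$ to an invariant subspace, where $\|E\|\le(n+1)\varepsilon_0$. The matrix $A$ has simple eigenvalues and orthonormal eigenvectors. Therefore, as $\varepsilon_0\to0$, the eigenvalues of the block approach distinct points of $\Lambda$, and its $K$ may be taken to approach $1$. Both limits are uniform for given $\Lambda$.

Apply Lemma 3.4, together with the bound $G^\circ\ge g$ from the proof of Theorem 3.2 in the case of the W-shift. For small $\varepsilon_0\le1/e$ we obtain $g'>1$ such that $\rho^2\le P/g'$ in every step, on every active block. By (2.7) and (3.10), the last subdiagonal entry tends to zero. It falls below any prescribed level within a number of steps that depends only on that level and on $\Lambda$.

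All our shifts satisfy $|\lambda-\alpha_n|\le\max\{\beta,(\beta|h|)^{1/2}\}$. Lemma 2.2 therefore gives $\hat\beta\le C_1\beta^{3/2}$ below a suitable level, where the level and $C_1\ge1$ depend only on $\Lambda$. Lower the level so that also $C_1^2\beta\le1/e$. After $j$ further steps, $\beta\le\exp(-1.5^j)$. Since $1/\ln1.5<3$, each deflation takes at most $C+3\ln\ln(1/\varepsilon)$ steps. $\square$

**Remark 3.4.** For a fixed spectrum that has a balanced subset, we have not determined whether the weights leading to case (c) of Theorem 3.1 always form a set of measure zero.

## Appendix A. Elementary bounds

Let $t\ge0$, $P>0$ and $G=P/(1+t)+t/P$. The inequality of the means, applied to $G$ and to $G+1/P$, gives

$$
G\ge2\sqrt{t/(1+t)},\qquad\text{so that } G\ge2/\sqrt3\ \text{ if } t\ge\tfrac12, \tag{A.1}
$$

$$
G\ge2-1/P. \tag{A.2}
$$

As a function of $P$, $G$ increases for $P^2\ge t(1+t)$. If $t\le\frac12$, then $t(1+t)\le1-t^2$. Evaluating $G$ at $P^2=1-t^2$ gives

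$$
G\ge(1-t^2)^{-1/2}\qquad\text{if } t\le\tfrac12\ \text{ and }\ P^2\ge1-t^2. \tag{A.3}
$$

Finally, let $0\le t\le\frac15$, $\sqrt{1-t^2}\le P\le1/0.98$ and $D=P^2+t^2-1$. We claim that

$$
F:=\frac89+\frac{M^2}{25}\le\frac P{1.02},\qquad\text{where } M:=\frac{P+\sqrt D+\frac13}{1+t}. \tag{A.4}
$$

Put $P_+:=\max\{P,1\}$ and $M_+:=P_++\sqrt{P_+^2-1}+\frac13$. Since $\sqrt D\le\sqrt{P_+^2-1}+t$ and $M_+\ge1$, we have $M\le(M_++t)/(1+t)\le M_+$. The three ranges below cover all values of $P$.

| Range of $P$ | $M_+\le$ | $F\le$ | $P/F\ge$ |
|---|---|---|---|
| $\sqrt{0.96}\le P\le1$ | $4/3$ | $0.96$ | $1/\sqrt{0.96}$ |
| $1\le P\le1.01$ | $1.49$ | $0.98$ | $1/0.98$ |
| $1.01\le P\le1/0.98$ | $1.56$ | $0.99$ | $1.01/0.99$ |

Each entry of the last column exceeds $1.02$, which proves (A.4).
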